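# Online Recovery of Non-Negative Convolutive Patterns with Poisson or Gamma Coefficients: Worst-Case Data Requirements and a Memory Separation from Batch Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online convolutive non-negative sparse coding (CNSC) rests on the premise that good patterns need more data than memory can hold, yet its guarantees concern only stationary points. We prove the premise for worst-case patterns and give an online method that finds the true ones. The stream is generated by $R$ non-negative patterns of dimension $M$ and range $P$, with independent coefficients of Poisson or gamma type and Gaussian noise. Let $\rho$ bound the overlap of pattern occurrences and the noise energy in $P$ frames, and let $\theta$ bound from below the rate of loud occurrences of each pattern. With no separability, rank or incoherence assumption, one pass over $(\rho K)^{O(K)}$ frames recovers all patterns to accuracy $\varepsilon$ up to shifts, where $K=O(\varepsilon^{-1}\log(\rho/\theta\varepsilon))$. It uses $MRP\cdot\mathrm{poly}(K,\log(\rho M))$ bits of memory.

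For small $\varepsilon$, $(\varepsilon^{-1}\log P)^{1000}\le\rho\le P$ and $\theta=\rho/P^2$, we prove a matching lower bound, so the worst-case number of frames is $\rho^{\Theta(\varepsilon^{-1}\log P)}$. In the same range of overlaps, one scalar pattern already needs $\rho^{\Omega(\log P)}$ frames at fixed accuracy. Both lower bounds hold with positive but superpolynomially small noise. A learner that stores its training set thus needs superpolynomial memory on problems that online learning solves in nearly linear memory.

**Index Terms**

Convolutive NMF, online pattern learning, sparse coding, blind deconvolution, cumulants, sample complexity

## I. Introduction

Speech spectra and many other signals are superpositions of a few short patterns that recur at different times and amplitudes. Convolutive non-negative matrix factorization [1] and its sparse form CNSC look for such patterns by minimizing

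$$\|X-W*H\|_2^2+\lambda\|H\|_1,\qquad W,H\ge 0,\tag{1}$$

where $W$ holds the patterns and $H$ their coefficients. Up to scaling, (1) is the negative log-posterior of a model with independent exponential coefficients and white Gaussian noise.

Wang, Vipperla, Evans and Zheng [2] argued that complex patterns should not be learned from whatever subsample fits in memory. Building on online dictionary learning [3], they proposed to read the signal in pieces and retain only accumulated statistics. Their analysis, like those in [3], [4], concerns stationary points, and their comparison with batch learning concerns the empirical cost after a limited number of iterations. This leaves two basic questions. Can a learner with memory comparable to the dictionary find the true patterns, whatever they are? Does finding them really take more data than could be stored?

Existing recovery results answer neither question. Degleris and Gillis [5] require separability and linear independence of all $RP$ pattern columns. Kuo *et al.* [6] treat one pattern with sufficiently sparse coefficients. Huang and Anandkumar [7] collect third-order cumulants in one pass and fit them by alternating minimization. Bendory *et al.* [8] show that three autocorrelations identify one pattern with Poisson occurrences, and note that their inversion formula is unstable.

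This paper answers both questions affirmatively, in the worst case over patterns, for a family of models that includes the one behind (1). The coefficients are independent and of Poisson or gamma type, and the noise is Gaussian; assumptions (A)–(D) below give the details. We obtain three results.

1. An online algorithm recovers every dictionary, from no initial guess. At fixed accuracy its memory is $MRP$ bits up to polylogarithmic factors (Proposition 3.4).
2. Let $\varepsilon$ be small, let the overlap satisfy $(\varepsilon^{-1}\log P)^{1000}\le\rho\le P$, and let the rates be at least $\rho/P^2$. Then the algorithm reads $\rho^{O(\varepsilon^{-1}\log P)}$ frames, and no learner can improve on this except in the constant of the exponent (Proposition 3.10).
3. For one scalar pattern with exponential coefficients and a small fixed $\varepsilon$, batch learning must store $P^{\Omega(\log P)}$ frames in the worst case. Online learning needs $P\,\mathrm{polylog}\,P$ bits (Proposition 3.11).

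The work closest to our upper bound is that of Barak, Kelner and Steurer [9] and of Ma, Shi and Steurer [10, Theorem 1.6]. They recover arbitrary unit vectors from a moment tensor of logarithmic order, and the principle that this order suffices comes from there. Their algorithms operate on the whole tensor, which here has quasi-polynomial size. Ours stores no tensor, its data requirement does not depend on $M$, and it handles unknown amplitude laws and occurrences cut by piece boundaries. Implicit moment tensors appear in [11], [12] for other models. We use Good's cumulant formula [13] and random projections [14].

Moment matching gives exponential lower bounds for independent component analysis with many sources in low dimension [15]. It also gives lower bounds for shifted signals and other latent-variable models under strong noise [16], [17]. We take from [16] the idea of hiding phases in a few Fourier modes. In our setting the noise is negligible, so the main task is to show that overlap alone conceals the higher moments, even for a single pattern. For this we combine a splitting argument, as in [18], with random sampling of a small function space, as in [19].

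The algorithm is not the multiplicative update of [2], and its target is the generating dictionary rather than a minimizer of (1). Its constants are large and we report no experiments.

Section II gives the model and the algorithm. Section III contains the analysis and Section IV concludes. Standard tools are stated in the Appendix.

## II. Online convolutive pattern recovery

### A. Problem formulation

A *pattern* is a map $w:\mathbb Z\to\mathbb R_+^M$ supported in $\{0,\dots,P-1\}$ with $\|w\|=1$. Unmarked norms are Euclidean. Write $(Sw)(t)=w(t-1)$ for the shift. The letters $C,c$ denote positive absolute constants that may change from line to line. The observed stream is

$$X=\sum_r\sum_{s\in\mathbb Z}H_r(s)\,S^sw_r+E .$$

We make the following assumptions, with known parameters $R$, $\rho\ge2$ and $\theta>0$.

**(A) There are at most $R$ patterns, and at least one.** They are otherwise arbitrary.

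**(B) The coefficients are independent and of Poisson or gamma type.** For unknown finite measures $\nu_r$ on $(0,1]$,

$$\log\mathbb E\,e^{zH_r(s)}=\int\psi(zh)\,\nu_r(dh),\qquad |z|<1 .$$

The function $\psi$ is known and is either $e^z-1$ or $-\log(1-z)$. The first gives Poisson occurrences with an unknown amplitude law. The second gives gamma laws and their convolutions, and $\nu_r=\delta_1$ gives the exponential law. Put $c_j=\psi^{(j)}(0)$, which equals $1$ or $(j-1)!$.

**(C) The overlap is bounded and every pattern sometimes occurs loudly.** Precisely,

$$P\sum_r\nu_r((0,1])\le\rho,\qquad \nu_r([1/2,1])\ge\theta\ \text{ for all } r .$$

Put $n=\rho/\theta$. There are at most $n/P$ patterns, so we may take $RP\le n$.

**(D) The noise is Gaussian.** The frames $E(t)$ are independent $N(0,\Sigma)$ vectors, independent of $H$. The matrix $\Sigma$ is unknown, may vanish, and satisfies $P\operatorname{tr}\Sigma\le\rho$.

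Patterns can be identified only up to shifts, so we use the pseudo-metric

$$d(v,w)=\min_s\|v-S^sw\| .$$

A list is *$\varepsilon$-accurate* if every true pattern is within $\varepsilon$ of a listed one and every listed pattern is within $\varepsilon$ of a true one.

### B. Online cumulant learning

Cut the stream into blocks of $3P$ frames. A *piece* $Y$ consists of the first $2P-1$ frames of a block, indexed by $|t|\le P-1$. Different pieces involve disjoint coefficients, so they are independent and identically distributed. Each has the form

$$Y=\sum_r\sum_{s=-2P+2}^{P-1}H_r(s)\,a_{r,s}+\text{noise},$$

where the *atom* $a_{r,s}$ is the restriction of $S^sw_r$ to the piece. There are at most $3n$ atoms, many of them truncated. However, an atom with $a_{r,s}(0)\neq0$ has $-P<s\le0$ and contains a whole pattern. Weighting atoms by their central frame therefore removes the boundary effect exactly.

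For $0<\varepsilon\le1/2$, set

$$\delta=\frac{\varepsilon}{500},\qquad q=\Big\lceil\frac6\delta\log\frac{18n}\delta\Big\rceil,\qquad K=4q+5,\qquad \mu_0=\frac{\theta\delta}{80P^2}.$$

Also set $D=\lceil C_1\log(n/\varepsilon)\rceil$ and $U=\lceil(\rho K)^{C_2K}\rceil$, where $C_1$ and then $C_2$ are sufficiently large absolute constants.

Let $\Pi$ be a $D\times M(2P-1)$ matrix with independent uniform entries $\pm D^{-1/2}$. Let $\mathcal Y$ be the set of points of $\frac{\delta}{2\sqrt D}\mathbb Z^D$ with norm at most 3. Every vector of norm at most 2 lies within $\delta/4$ of $\mathcal Y$, and a volume comparison gives $|\mathcal Y|\le(34/\delta)^D$.

With $T_q$ the Chebyshev polynomial, define

$$\kappa(\xi)=\Gamma^{-2}\,T_q\Big(1+\frac{\delta^2-\xi}{25}\Big)^2,\qquad \Gamma=T_q\Big(1+\frac{3\delta^2}{100}\Big),$$

$$G_y(x)=\big(x(0)^Tx(0)\big)^2\,\kappa\big((\Pi x-y)^T(\Pi x-y)\big)\cdot(1,x).$$

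The vector-valued polynomial $G_y$ has real coefficients and only has terms of degrees $4,\dots,K$. Let $G_{y,j}$ be its homogeneous part of degree $j$. For complex $x$, no conjugation is taken.

**Algorithm 1** Online cumulant learning

1. Draw $\Pi$ and start with an empty list $\mathcal W$.
2. For each $y\in\mathcal Y$ in turn:
   - Set $(\hat A,\hat B)\leftarrow0$.
   - For $j=4,\dots,K$, repeat the following $U$ times:
     - read $j$ new pieces and accumulate $Z_j=\sum_{l=1}^je^{2\pi\mathrm il/j}\,Y_l$;
     - add $\operatorname{Re}G_{y,j}(Z_j)/(Ujc_j)$ to $(\hat A,\hat B)$.
   - Update $\mathcal W$ by Algorithm 2.
3. Return $\mathcal W$.

**Algorithm 2** Pattern update

1. If $\hat A<\mu_0/2$, return.
2. Let $v$ be a nearest point to $\hat B/\hat A$ among non-negative arrays supported on $P$ consecutive frames. If $\|v\|<0.4$, return.
3. Call $v/\|v\|$, shifted into $\{0,\dots,P-1\}$, a *candidate*. Add it to $\mathcal W$ if $|\mathcal W|<R$ and its distance $d$ from every member exceeds $330\delta$.

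## III. Complexity and convergence analysis

We first count the resources used by the algorithm and prove that it is correct. We then bound the data needed by any learner and compare the two modes of learning.

### A. Computational complexity

The algorithm stores $\Pi$, one grid point, one vector $Z_j$, the two statistics and the list. The grid is traversed in lexicographic order and is not stored.

The value $G_{y,j}(Z)$ is the coefficient of $\zeta^j$ in $G_y(\zeta Z)$. The argument of $\kappa$ is a scalar quadratic in $\zeta$. Once $\Pi Z$ is known, the Chebyshev recurrence therefore yields the required scalar coefficients with $O(K^2)$ operations and $O(K)$ registers.

Algorithm 2 costs $O(MRP^2)$ operations and is called at most once in $3PU$ frames. In total, the algorithm holds $O(MP(R+D)+K)$ numbers and performs $O(MD+K^2)$ operations per frame on average. Precision is treated in Proposition 3.4.

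### B. Convergence of online learning

Assumptions (A)–(D) hold throughout this subsection. Define

$$(A(y),B(y))=\sum_{r,s}\int G_y(ha_{r,s})\,\nu_r(dh).$$

We show that the statistics are unbiased for these quantities, that these quantities locate the patterns, and that the statistics concentrate.

**Lemma 3.1:** Given $\Pi$, the statistics computed for $y$ have mean $(A(y),B(y))$.

*Proof:* For a real vector $v$, let $\mathcal K(z)=\sum_i\chi_iz^i/i!$ be the cumulant generating function of $v^TY$. Summing over the $j$-th roots of unity gives, for small $z$,

$$\mathbb E\,e^{zv^TZ_j}=\exp\sum_{l=1}^j\mathcal K(ze^{2\pi\mathrm il/j})=\exp\big(j\chi_jz^j/j!+O(z^{2j})\big).$$

Hence $\mathbb E(v^TZ_j)^j=j\chi_j$, which is Good's formula. For $j\ge3$ the noise does not contribute, and

$$\chi_j=c_j\sum_{r,s}\int(hv^Ta_{r,s})^j\,\nu_r(dh).$$

The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. Thus

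$$\mathbb E\,G_{y,j}(Z_j)=jc_j\sum_{r,s}\int G_{y,j}(ha_{r,s})\,\nu_r(dh).$$

Dividing by $jc_j$ and summing over $j$ completes the proof. ■

Let $\mathcal S=\{ha_{r,s}:0<h\le1,\ -P<s\le0\}$ be the set of scaled whole patterns. Call $x\in\mathcal S$ *near* $y$ if $\|\Pi x-y\|\le\delta$.

**Lemma 3.2:** With probability at least $1-\varepsilon/4$ over $\Pi$, both of the following hold.

(1) If $A(y)\ge\mu_0/4$, then some point of $\mathcal S$ is near $y$, and every such point $x_0$ satisfies $\|B(y)/A(y)-x_0\|\le12\delta$.

(2) For every $r$ there is $y\in\mathcal Y$ such that $A(y)\ge\mu_0$ and some $h_0a_{r,s}\in\mathcal S$ with $h_0\ge1/2$ is near $y$.

*Proof:* For each plane spanned by two atoms, choose an orthonormal basis $e_1,e_2$ and apply Lemma A1 to $e_1$, $e_2$ and $(e_1\pm e_2)/\sqrt2$. Treat one-dimensional spans in the same way. By a union bound, with probability at least $1-\varepsilon/4$,

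$$\tfrac12\|x\|\le\|\Pi x\|\le2\|x\|\quad\text{on the span of any two atoms.}\tag{2}$$

Assume (2), and introduce the positive measure

$$\mu=\sum_{r,s}\int\|ha_{r,s}(0)\|^4\,\delta_{ha_{r,s}}\,\nu_r(dh).$$

It is carried by $\mathcal S$. Its mass is at most $\rho/P$, because $\sum_p\|w_r(p)\|^4\le1$. Moreover,

$$(A(y),B(y))=\int(1,x)\,\kappa(\|\Pi x-y\|^2)\,\mu(dx).\tag{3}$$

By Lemma A2, $\Gamma\ge\frac12(1+\delta/5)^q\ge9n/\delta$. The function $\kappa$ is non-negative, is at least 1 on $[0,\delta^2/4]$, and is at most $\Gamma^{-2}$ on $[\delta^2,25]$. Since $\|\Pi x-y\|\le5$ on $\mathcal S$, the points that are not near $y$ contribute at most

$$\rho/(P\Gamma^2)\le\delta\mu_0$$

to $A(y)$.

If $A(y)\ge\mu_0/4$, a near point $x_0$ therefore exists. By (2), every near point is within $4\delta$ of $x_0$. All other points of $\mathcal S$ are within 2 of $x_0$. Consequently,

$$\|B(y)/A(y)-x_0\|\le4\delta+2\delta\mu_0/A(y)\le12\delta ,$$

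which proves the first claim.

For the second, choose $s$ with $\|a_{r,s}(0)\|^2\ge1/P$. By (C), some interval $I\subset[1/2,1]$ of length at most $\delta/8$ has $\nu_r(I)\ge\theta\delta/5$. Take $h_0\in I$ and $y\in\mathcal Y$ within $\delta/4$ of $h_0\Pi a_{r,s}$. Then $\|h\Pi a_{r,s}-y\|\le\delta/2$ for all $h\in I$. Hence $A(y)\ge(\theta\delta/5)\,2^{-4}P^{-2}=\mu_0$. ■

**Lemma 3.3:** With probability at least $1-\varepsilon/4$, for all $y\in\mathcal Y$ the statistics satisfy

$$\|(\hat A,\hat B)-(A(y),B(y))\|\le\delta\mu_0/2 .$$

*Proof:* Let $H_{\rm tot}$ be the sum of the coefficients involved in one piece. Then $\mathbb Ee^{H_{\rm tot}/2}\le e^{3\rho\psi(1/2)}\le e^{3\rho}$. The noise in a piece has mean squared norm at most $2\rho$. It follows that

$$(\mathbb E\|Y\|^p)^{1/p}\le C(\rho+p),\qquad p\ge1.\tag{4}$$

The same bound multiplied by $j$ holds for $Z_j$. Cauchy's coefficient estimate and Lemma A2 give

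$$\|G_{y,j}(z)\|\le\max_{|\zeta|=1}\|G_y(\zeta z)\|\le(1+\|z\|)^5\big(C(1+\|\Pi z\|)\big)^{4q}.$$

Average the square first over $\Pi$, using Lemma A1, and then over the data, using (4). This yields $\mathbb E\|G_{y,j}(Z_j)\|^2\le(\rho K)^{CK}$.

Given $\Pi$, the summands in Algorithm 1 are independent. By Lemma 3.1 and Chebyshev's inequality, the failure probability is at most

$$\frac{4\,|\mathcal Y|\,K(\rho K)^{CK}}{U\delta^2\mu_0^2}.$$

Here $|\mathcal Y|\le e^{CK}$ and $1/\mu_0\le80n^3/\delta\le e^{CK}$. A large enough $C_2$ makes the bound at most $\varepsilon/4$. ■

**Proposition 3.4:** Assume (A)–(D) and let $0<\varepsilon\le1/2$, so that $K=O(\varepsilon^{-1}\log(n/\varepsilon))$. Algorithm 1 makes one pass over at most $(\rho K)^{CK}$ frames. With probability at least $1-\varepsilon$, it returns an $\varepsilon$-accurate list of at most $R$ patterns. It can be run with $MRP\cdot\mathrm{poly}(K,\log(\rho M))$ bits of memory.

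*Proof:* The number of frames is at most $3PK^2U|\mathcal Y|\le(\rho K)^{CK}$.

Assume the conclusions of Lemma 3.2, and suppose that all statistics have error at most $\delta\mu_0$. This is twice the error in Lemma 3.3. If $\hat A\ge\mu_0/2$, then $A\ge\mu_0/4$. Since $\|B/A\|\le1$ by (3),

$$\Big\|\frac{\hat B}{\hat A}-\frac BA\Big\|\le\frac{\|\hat B-B\|+|\hat A-A|}{\hat A}\le4\delta .$$

Thus $\hat B/\hat A$ is within $16\delta$ of every near point $x_0$. Such a point belongs to the set used in step 2 of Algorithm 2, so $\|v-x_0\|\le32\delta$. If $\|v\|\ge0.4$, then

$$\Big\|\frac v{\|v\|}-\frac{x_0}{\|x_0\|}\Big\|\le\frac{2\|v-x_0\|}{\|v\|}\le160\delta .$$

Every candidate is therefore within $160\delta$ of a true pattern.

Conversely, the grid point in Lemma 3.2(2) has $\hat A\ge\mu_0/2$ and $\|v\|\ge1/2-32\delta>0.4$. It produces a candidate within $160\delta$ of $w_r$.

Two candidates more than $330\delta$ apart cannot both be within $160\delta$ of the same true pattern. Hence the cap $|\mathcal W|<R$ never rejects a candidate that passes the distance test. Every true pattern is then within $490\delta<\varepsilon$ of the list.

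It remains to bound the precision. By (4) and Markov's inequality, all pieces read have norm at most $(\rho K)^{CK}$, except with probability $\varepsilon/4$. Each summand in Algorithm 1 is a polynomial of degree $O(K)$ in the inputs and the constants of the algorithm. On this event its derivatives are at most $\exp(\mathrm{poly}(K,\log(\rho M)))$.

Rounding the inputs and constants to $\mathrm{poly}(K,\log(\rho M))$ binary digits therefore changes the statistics by at most $\delta\mu_0/2$. Exact sums and products of the rounded values have polynomially many digits as well. All tests in Algorithm 2 have slack, including $10\delta$ on each side of the distance threshold, so the same precision suffices there. The count in Section III-A now gives the memory bound. ■

**Corollary 3.5:** Assume (A)–(D). Run Algorithm 1 on successive parts of the stream with $\varepsilon=1/2,1/4,1/8,\dots$. Almost surely, the returned lists converge to the true set of patterns in the Hausdorff distance induced by $d$.

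*Proof:* The failure probabilities are summable, so the Borel–Cantelli lemma applies. ■

### C. Limits of learning from finite data

We now construct different dictionaries whose streams are almost indistinguishable. Throughout this subsection $M=1$ and

$$0<\varepsilon\le\varepsilon_0,\qquad(\varepsilon^{-1}\log P)^{1000}\le\rho\le P,\tag{5}$$

where $\varepsilon_0$ is a small absolute constant. We use integers $m,k,Q$ with

$$1\le m\le k,\qquad\log P\le k\le\varepsilon^{-1}\log P,\qquad Q\le P^{1/4}.\tag{6}$$

In particular $k\le\rho^{1/1000}$. By decreasing $\varepsilon_0$, we may assume that $k$ and $\rho$ exceed any given constant.

Take frequencies $\omega_1,\dots,\omega_m\in(2\pi/Q)\mathbb Z$ such that the $2m+1$ elements of $\Omega=\{0,\pm\omega_1,\dots,\pm\omega_m\}$ are distinct modulo $2\pi$. Let $L_1=\lfloor P/(mk^2)\rfloor$, and let $b$ be the $k^2$-fold convolution of the uniform distribution on $\{0,\dots,L_1-1\}$. With $\nabla=\mathrm{Id}-S$,

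$$\|\nabla^ib\|_1\le(2/L_1)^i\quad(0\le i\le k^2),\qquad\|b\|^2\ge1/P.\tag{7}$$

The translates $b_l=S^{(l-1)k^2L_1}b$, for $1\le l\le m$, have disjoint supports in $\{0,\dots,P-1\}$. For phases $\phi\in(\mathbb R/2\pi\mathbb Z)^m$, define

$$u_\phi(t)=\sum_{l=1}^mb_l(t)\big(1+\cos(\omega_lt+\phi_l)\big),\qquad w_\phi=u_\phi/\|u_\phi\| .$$

Each $w_\phi$ is a non-negative pattern. Expanding the cosines writes $u_\phi$ as a combination of terms $b_l(t)e^{\mathrm i\omega t}$ with $\omega\in\Omega$, whose coefficients have total modulus $2m$.

Call $z\in\mathbb Z^m$ *resonant* if $\|z\|_1\le k$ and $\sum_lz_l\omega_l\in2\pi\mathbb Z$. Define

$$\mathcal C_w(t_1,\dots,t_j)=\sum_s\prod_{i=1}^jw(t_i+s),\qquad\Delta(\phi)=\min_{s\in\mathbb Z}\frac1m\sum_l\big(1-\cos(\phi_l+\omega_ls)\big).$$

**Lemma 3.6:** The following hold for all $\phi$.

(1) $\|u_\phi\|^2$ equals $\frac32m\|b\|^2$ up to a relative error of at most $P^{2-k^2/2}$.

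(2) For $j\le k$ and any $t_1,\dots,t_j$, there are numbers $\gamma_z$ independent of $\phi$ such that

$$\Big|\mathcal C_{w_\phi}(t_1,\dots,t_j)-\sum_{z\text{ resonant}}\gamma_ze^{\mathrm iz\cdot\phi}\Big|\le P^{-k^2/3}.$$

(3) $d(w_\phi,w_0)^2\ge\frac23\Delta(\phi)-1/P$.

*Proof:* Let $f$ be a pointwise product of at most $k$ shifts of $b$. The discrete Leibniz rule and (7) give $\|\nabla^{k^2}f\|_1\le(2k/L_1)^{k^2}$. If $\omega\in(2\pi/Q)\mathbb Z$ is nonzero modulo $2\pi$, then $|1-e^{\mathrm i\omega}|\ge4/Q$. Summation by parts gives

$$\Big|\sum_sf(s)e^{\mathrm i\omega s}\Big|\le\Big(\frac{kQ}{2L_1}\Big)^{k^2}\le P^{-k^2/2}.$$

Now expand $\mathcal C_{u_\phi}(t_1,\dots,t_j)$. The terms of nonzero total frequency sum to at most $(2m)^jP^{-k^2/2}$ in modulus. The other terms depend on $\phi$ only through $e^{\mathrm iz\cdot\phi}$ with $z$ resonant, and their total modulus is at most $(2m)^j$.

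For $j=2$, the terms of zero frequency in $\langle u_\phi,S^su_{\phi'}\rangle$ sum to

$$\Big\langle\sum_lb_l,\ S^s\sum_lb_l\Big\rangle+\frac12\langle b,S^sb\rangle\sum_l\cos(\phi_l-\phi_l'+\omega_ls).\tag{8}$$

Taking $s=0$ and $\phi'=\phi$ proves (1). Dividing the general expansion by $\|u_\phi\|^j$ and using (1) proves (2), with error at most $P^{Ck-k^2/2}\le P^{-k^2/3}$.

For (3), note that $\Delta(\phi)\le1$, because each cosine averages to zero over $s$. Also $0\le\langle b,S^sb\rangle\le\|b\|^2$. With $\phi'=0$, expression (8) is therefore at most $\frac12m\|b\|^2(3-\Delta(\phi))$. Hence $\langle w_\phi,S^sw_0\rangle\le1-\Delta(\phi)/3+1/(2P)$ for every $s$. ■

The next lemma shows that one occurrence of any of these patterns can be imitated by slightly changing the amplitudes of many nearby occurrences of any other. Put

$$\theta_0=\rho/P,\qquad\tau=\rho^{-1/10},\qquad\beta=\theta_0\tau/3 .$$

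Let $\mathcal P$ be a random multiset of integers with independent Poisson$(\beta)$ multiplicities.

**Lemma 3.7:** Fix $t\in\mathbb Z$. With probability at least $1-e^{-\sqrt\rho}$, for all phase vectors $\phi,\chi$ there is a finitely supported real family $(g_s)_{s\in\mathcal P}$ with

$$\|g\|\le\tau\rho^{-1/4},\qquad\Big\|S^tw_\phi-\sum_{s\in\mathcal P}g_sS^sw_\chi\Big\|\le\rho^{-k}.$$

*Proof:* By stationarity, take $t=0$. Let $L_2=\lfloor\tau L_1\rfloor$ and $\mathcal P_0=\mathcal P\cap[0,L_2)$. From (6), $L_2\ge P^{0.8}$ and $\beta L_2\ge\rho^{0.79}$.

Let $\mathcal L_i$ be the orthonormal Legendre polynomials on $[0,1]$. Define vectors of dimension $J=(2m+1)k^2\le3k^3$ by

$$\xi(s)=\big(\mathcal L_i(s/L_2)\,e^{-\mathrm i\omega s}\big)_{\omega\in\Omega,\ 0\le i<k^2}.$$

By Lemma A2, each product $\mathcal L_i\mathcal L_{i'}$ is bounded by $2k^2$ and its derivative by $Ck^6$. Consider

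$$\mathcal G=\frac1{\beta L_2}\sum_{s\in\mathcal P_0}\xi(s)\xi(s)^* .$$

Every entry of $\mathbb E\mathcal G-\mathrm{Id}$ has modulus at most $Ck^6Q/L_2\le1/(4J)$. For equal frequencies this is the error of a Riemann sum. For different frequencies it follows by Abel summation, since the partial sums of the exponential are bounded by $Q/2$.

By Lemma A3, every entry of $\mathcal G-\mathbb E\mathcal G$ also has modulus at most $1/(4J)$, except with probability

$$4J^2\exp\big(-c\beta L_2/(J^2k^4)\big)\le e^{-\sqrt\rho}.$$

Outside this event, $\|\mathcal G-\mathrm{Id}\|_{\rm op}\le1/2$. The diagonal entry with $\omega=0$ and $i=0$ then gives $|\mathcal P_0|\le2\beta L_2$.

Put $e_0=1$ and $e_{\pm\omega_l}=e^{\pm\mathrm i(\phi_l-\chi_l)}$. Let $\eta=(e_\omega\mathcal L_i(0))_{\omega,i}$, so that $\|\eta\|^2\le6k^5$. For $s\in\mathcal P_0$, define

$$g_s=(\beta L_2)^{-1}\,\xi(s)^*\mathcal G^{-1}\eta .$$

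Then $\sum_sg_s\xi(s)=\eta$, $\|g\|^2\le12k^5\rho^{-0.79}$ and $\|g\|_1\le5k^{5/2}$. The first of these relations means that

$$\sum_sg_se^{-\mathrm i\omega s}f(s)=e_\omega f(0)\tag{9}$$

for every $\omega\in\Omega$ and every polynomial $f$ of degree less than $k^2$.

For $0\le s<L_2$, Newton's expansion of $S^s=(\mathrm{Id}-\nabla)^s$ and (7) give

$$\Big\|S^sb_l-\sum_{i<k^2}\binom si(-\nabla)^ib_l\Big\|_1\le\binom s{k^2}\|\nabla^{k^2}b\|_1\le(2\tau)^{k^2}.$$

Apply (9) with $f(s)=\binom si$. It shows that the filter $\sum_sg_sS^s$ multiplies $b_l(t)e^{\mathrm i\omega t}$ by $e_\omega$, up to an error of $\|g\|_1(2\tau)^{k^2}$. Therefore

$$\Big\|u_\phi-\sum_sg_sS^su_\chi\Big\|\le2m\|g\|_1(2\tau)^{k^2}.$$

Replace $g$ by its real part and multiply it by $\|u_\chi\|/\|u_\phi\|\le2$. The new family satisfies $\|g\|^2\le48k^5\rho^{-0.79}\le\rho^{-0.7}$, as required. Since $\|u_\phi\|\ge P^{-1/2}\ge e^{-k/2}$, the normalized error is at most $10k^{7/2}e^{k/2}(2\tau)^{k^2}\le\rho^{-k}$. ■

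Say that a pattern *occurs at rate* $\vartheta$ if its measure in (B) is $\vartheta\nu$. Here $\nu=\delta_1$ for the gamma type, and $\nu$ is the uniform probability on $[1/2,1]$ for the Poisson type. The coefficients then have Lévy measure $\vartheta\Lambda$, where $\Lambda(dh)$ is $h^{-1}e^{-h}dh$ or $2\cdot1_{[1/2,1]}(h)\,dh$, respectively. In both cases,

$$\frac{d\Lambda}{dh}\ge\frac13\ \text{ on }[1/2,1],\qquad\int h^j\,\Lambda(dh)\le(j-1)!\quad(j\ge1).\tag{10}$$

**Lemma 3.8:** Let $\alpha,\alpha'$ be finitely supported probability measures on phase vectors, with $\int e^{\mathrm iz\cdot\phi}\,d(\alpha-\alpha')=0$ for every resonant $z$. Fix $\chi$ and $\sigma\ge\rho^{-k/10}$. Let $X_\alpha$ be the sum of three independent streams:

- $V$, in which $w_\chi$ occurs at rate $\theta_0/2$;
- $V_\alpha$, in which each $w_\phi$ occurs at rate $\theta_0\alpha(\{\phi\})/2$;
- white Gaussian noise of variance $\sigma^2$.

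Define $X_{\alpha'}$ likewise. On any set $I$ of $N\le\rho^{k/10}$ frames, the laws of $X_\alpha$ and $X_{\alpha'}$ are within $1/10$ in total variation.

*Proof:* Restrict all sequences to $I$. Only occurrences starting in a set $\mathcal T$ of at most $NP$ times can meet $I$. Note that $\log(NP)\le2k^2$.

*Gaussian amplitudes.* By (10), $\theta_0\Lambda/2$ dominates the restriction of $\beta\cdot N(3/4,\tau^2)$ to $[1/2,1]$. Hence $V$ has the law of

$$V'+\sum_{s\in\mathcal P}h_s\,1_{[1/2,1]}(h_s)\,S^sw_\chi,$$

where $V'$, $\mathcal P$ and the variables $h_s\sim N(3/4,\tau^2)$ are independent. Removing the indicators changes the stream on $I$ with probability at most $2NPe^{-1/(32\tau^2)}\le1/100$. We remove them in both streams.

The conclusion of Lemma 3.7 holds for all $t\in\mathcal T$, except with probability $NPe^{-\sqrt\rho}\le1/100$. Condition on $V'$ and on such a $\mathcal P$. The sum of $V$ and the noise is then a constant plus

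$$\Xi=\tau\sum_{s\in\mathcal P}\zeta_sS^sw_\chi+\sigma\zeta',$$

where the $\zeta_s$ and the coordinates of $\zeta'$ are independent standard Gaussians.

*Derivative bounds.* For measurable $f:\mathbb R^I\to[0,1]$, put $F(x)=\mathbb Ef(x+\Xi)$. It suffices to show that $|\mathbb EF(V_\alpha)-\mathbb EF(V_{\alpha'})|\le1/100$.

By Lemma A4, the partial derivatives of $F$ of order $j$ are bounded by $\sqrt{j!}\,\sigma^{-j}$. A much better bound holds along the patterns. By Lemma 3.7, each $a=S^tw_\phi$ with $t\in\mathcal T$ is the value of $\Xi$ at a vector $(\zeta,\zeta')$ of norm at most $\rho^{-1/4}+\rho^{-k}/\sigma\le2\rho^{-1/4}$. Lemma A4 gives

$$\|\partial_a^kF\|_\infty\le\sqrt{k!}\,(2\rho^{-1/4})^k\le\rho^{-k/5}.\tag{11}$$

*Comparison.* By Lemma A5,

$$|\mathbb EF(V_\alpha)-\mathbb EF(V_{\alpha'})|\le\sup_x\frac{\theta_0}2\Big|\sum_{t\in\mathcal T}\iint\big(F(x+hS^tw_\phi)-F(x)\big)\,\Lambda(dh)\,d(\alpha-\alpha')(\phi)\Big| .$$

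Expand in $h$ to order $k-1$. After summation over $t$, the term of order $j$ is

$$\frac{\theta_0}{2\,j!}\int h^j\Lambda(dh)\sum_{t_1,\dots,t_j\in I}\partial_{t_1}\!\cdots\partial_{t_j}F(x)\int\mathcal C_{w_\phi}(t_1,\dots,t_j)\,d(\alpha-\alpha').$$

By Lemma 3.6(2), the last integral is at most $2P^{-k^2/3}$ in modulus. By (10), all these terms together contribute at most

$$k\big(\sqrt k\,N/\sigma\big)^kP^{-k^2/3}\le k^{1+k/2}P^{k^2/5-k^2/3}.$$

By (10) and (11), the Taylor remainders contribute at most

$$\theta_0NP\rho^{-k/5}\le\rho^{1-k/10}.$$

The sum of the last two bounds is less than $1/100$. ■

**Proposition 3.9:** Let $M=1$, assume (5), and fix either coefficient type. Consider one of the following cases:

(1) $R=1$, $\theta=\rho/P$ and $N_0=\rho^{\,c\log P/(\varepsilon\log(1/\varepsilon))}$;

(2) $R=\lfloor\varepsilon^{-1}\log P\rfloor$, $\theta=\rho/P^2$ and $N_0=\rho^{\,c\,\varepsilon^{-1}\log P}$.

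For every noise level $\sigma$ with $1/N_0\le\sigma\le\sqrt{\rho/P}$, there are two sources satisfying (A)–(D) with the following property. Any learner that observes a fixed set of at most $N_0$ frames is $\varepsilon$-accurate with probability at most $3/5$ on one of them.

The range of $\sigma$ is non-empty when $\varepsilon_0$ is small.

*Proof:* In each case we choose $k$ with $N_0\le\rho^{k/10}$ and construct two sources whose observed laws are within $1/5$ in total variation. One source has a pattern at distance more than $2\varepsilon$ from all patterns of the other. No list is $\varepsilon$-accurate for both, so the two success probabilities sum to at most $6/5$.

*Case (1).* Take

$$m=\Big\lfloor\frac{\log P}{4\log(1/\varepsilon)}\Big\rfloor,\qquad k_0=\Big\lfloor\frac1{200\varepsilon}\Big\rfloor,\qquad k=k_0m,$$

and a prime $Q$ with $(11k_0)^m<Q\le2(11k_0)^m$. Then $k<Q\le\varepsilon^{-m}\le P^{1/4}$, and (6) holds.

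There are at most $2^m\binom{k+m}m\le(11k_0)^m$ integer vectors with $\|z\|_1\le k$. If the frequencies are independent and uniform in $(2\pi/Q)\mathbb Z$ modulo $2\pi$, each nonzero one of these vectors is resonant with probability $1/Q$. We may therefore fix frequencies for which only $z=0$ is resonant. Since $k\ge2$, the elements of $\Omega$ are then distinct.

Next take $\phi$ uniformly at random, and put $\eta=1/(40k_0)\ge5\varepsilon$. We have $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, and a ball of radius $r\sqrt m$ in $\mathbb R^m$ has volume at most $(2\pi er^2)^{m/2}$. For each $s$, it follows that

$$\Pr\Big(\frac1m\sum_l\big(1-\cos(\phi_l+\omega_ls)\big)\le\eta^2\Big)\le(1.5\,\eta)^m .$$

Only $s$ modulo $Q$ matters, and $Q(1.5\eta)^m\le2(0.42)^m<1$. Hence some $\phi$ has $\Delta(\phi)\ge25\varepsilon^2$. Lemma 3.6(3) gives $d(w_\phi,w_0)>2\varepsilon$.

The two sources consist of $w_0$ alone and $w_\phi$ alone, each at rate $\theta_0$. Apply Lemma 3.8 to $\alpha=\delta_0$ and $\alpha'=\delta_\phi$, once with $\chi=0$ and once with $\chi=\phi$. Each source is within $1/10$ of the source containing both patterns at rate $\theta_0/2$. They are thus within $1/5$ of each other.

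*Case (2).* Take $m=1$, $Q=3$, $\omega_1=2\pi/3$ and $k=\lfloor\log P/(200\varepsilon)\rfloor$. The resonant integers are multiples of 3. Put

$$a=\lceil12k\varepsilon\rceil,\qquad n_0=\Big\lfloor\frac k{2a}\Big\rfloor\ge\frac k{4a},\qquad x_i=\frac{\pi i}{2k}\quad(-2k<i\le2k),$$

and define

$$f(x)=\prod_{i=1}^a\left[\Big(1-\frac{\sin^2(x/2)}{\sin^2(x_i/2)}\Big)\Big(\frac{\sin(n_0x/2)}{n_0\sin(x/2)}\Big)^2\right].$$

This is a trigonometric polynomial of degree at most $an_0\le k/2$. It satisfies $f(0)=1$ and $f(x_i)=0$ for $1\le|i|\le a$.

Write $v=|\sin(x/2)|$. Since $\sin(x_i/2)\ge i/(2k)$, the $i$-th bracket has modulus at most

$$\max(1,4k^2v^2/i^2)\,\min(1,(n_0v)^{-2})\le(8a/i)^2 .$$

Thus $|f|\le(8e)^{2a}$. Moreover $(-1)^i=e^{2\mathrm ikx_i}$, so orthogonality on the $4k$ grid points gives

$$\sum_i(-1)^if(x_i)e^{\mathrm ijx_i}=0\qquad(|j|\le k).\tag{12}$$

Let $\alpha'$ be uniform on the phases $x_i/3$ with $|i|>a$, and let

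$$\alpha=\alpha'+\eta\sum_i(-1)^if(x_i)\,\delta_{x_i/3},\qquad\eta=\frac{(8e)^{-2a}}{8k}.$$

Then $\alpha$ is a probability measure. Its support is that of $\alpha'$ together with $0$, and all its weights are at least $\eta$. Since $(8e)^{2a}\le C\sqrt P$, we have $\eta\ge2/P$.

By (12), Lemma 3.8 applies, with any $\chi$ in the support of $\alpha'$. Both sources have at most $4k\le R$ patterns, total rate $\rho/P$, and individual rates at least $\theta_0\eta/2\ge\rho/P^2$. Finally, for $|i|>a$, Lemma 3.6(3) gives

$$d(w_{x_i/3},w_0)^2\ge\frac{i^2}{27k^2}-\frac1P>4\varepsilon^2 .$$

So $w_0$ occurs in one source and is more than $2\varepsilon$ from every pattern of the other. ■

### D. Batch learning versus online learning

Let $N^*$ be the least number of frames from which some learner is $\varepsilon$-accurate with probability at least $2/3$ on every source satisfying (A)–(D). This learner may use unlimited time and memory. The first consequence of our bounds is that such freedom changes only the constant in the exponent.

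**Proposition 3.10:** Assume (5), and let $M\ge1$, $R\ge\lfloor\varepsilon^{-1}\log P\rfloor$ and $\theta=\rho/P^2$. For either coefficient type,

$$\rho^{\,c\,\varepsilon^{-1}\log P}\le N^*\le\rho^{\,C\varepsilon^{-1}\log P},$$

and Algorithm 1 attains the upper bound.

*Proof:* The lower bound is Proposition 3.9(2), with the other $M-1$ coordinates set to zero. For the upper bound, $n=P^2$ and (5) give $K\le C\varepsilon^{-1}\log P\le\rho$. Apply Proposition 3.4. ■

We call a learner a *batch learner* if it stores a training set of frames and then performs an arbitrary computation on them. The positions of the frames must be chosen independently of the signal. This covers initial segments and the random subsamples discussed in [2].

**Proposition 3.11:** Let $M=R=1$ and $\theta=\rho/P$, and assume (5). Consider learners that are $\varepsilon$-accurate with probability at least $2/3$ on all sources satisfying (A)–(D).

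(1) There is such an online learner with $P\cdot\mathrm{poly}(\varepsilon^{-1}\log P)$ bits of memory.

(2) Every such batch learner stores more than $\rho^{\,c\log P/(\varepsilon\log(1/\varepsilon))}$ frames. This remains true if it knows the coefficient law and the noise level.

*Proof:* The first claim is Proposition 3.4. The two sources in Proposition 3.9(1) have the same coefficient law and noise level, and they do not depend on the set of frames. Their total variation bound therefore survives averaging over a random choice of that set. This proves the second claim. ■

For the gamma type with $\rho=P$, the two hard sources have exactly the exponential coefficients underlying (1). At fixed $\varepsilon\le\varepsilon_0$, the separation is between $P\,\mathrm{polylog}\,P$ bits and $P^{\Omega(\log P)}$ frames. At $\varepsilon=P^{-1/2000}$ and for large $P$, online memory is still polynomial in $P$, while batch memory is $\exp(P^{\Omega(1)})$.

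## IV. Conclusion

Under independent Poisson- or gamma-type coefficients and Gaussian noise, with the bounds in (C) and (D), every non-negative convolutive dictionary can be recovered online. At fixed accuracy the memory is nearly linear in the size of the dictionary. In the regime of Proposition 3.10, the worst-case data requirement is $\rho^{\Theta(\varepsilon^{-1}\log P)}$ and one pass attains it. In the range (5), even a single pattern can require a training set that no polynomial memory could hold.

Three questions remain open here. For a single pattern, the exponents in the two bounds differ by a factor $\log(1/\varepsilon)$. The lower bounds do not cover exactly noiseless data or overlaps below the range (5). Finally, we do not know whether an algorithm based on multiplicative updates admits a comparable recovery guarantee.

## Appendix

The following standard results are used above.

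**Lemma A1 [Random projections; see [14]].** Let $\Pi$ have $D$ rows of independent uniform entries $\pm D^{-1/2}$. For a real unit vector $x$,

$$\Pr\big(\big|\|\Pi x\|^2-1\big|>1/4\big)\le2e^{-cD}.$$

By the Khintchine and Minkowski inequalities, $(\mathbb E\|\Pi z\|^p)^{1/p}\le C\sqrt p\,\|z\|$ for complex $z$ and $p\ge2$.

**Lemma A2 [Classical polynomial bounds; see [20]].** The Chebyshev polynomial satisfies $|T_q|\le1$ on $[-1,1]$ and increases on $[1,\infty)$. Also $T_q(1+x)\ge\frac12(1+\sqrt{2x})^q$ for $x\ge0$, and $|T_q(z)|\le(2|z|+1)^q$ for $z\in\mathbb C$. On $[0,1]$, the orthonormal Legendre polynomials satisfy $|\mathcal L_i|\le\sqrt{2i+1}$ and $|\mathcal L_i'|\le2i^2\sqrt{2i+1}$.

**Lemma A3 [Bernstein's inequality for Poisson sums; see [21]].** Let $\mathcal P_0$ be a Poisson process with expected size $\lambda$, and let $f$ be real with $|f|\le a$. Then $\sum_{s\in\mathcal P_0}f(s)$ differs from its mean by at least $x$ with probability at most

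$$2\exp\Big(-\frac{x^2}{2a^2\lambda+2ax/3}\Big).$$

**Lemma A4 [Gaussian smoothing].** Let $\zeta$ be a standard Gaussian vector, let $\mathcal M$ be a linear map onto $\mathbb R^N$, and let $f$ be measurable with $|f|\le1$. Then $F(x)=\mathbb Ef(x+\mathcal M\zeta)$ is smooth, and

$$|\partial_a^jF|\le\sqrt{j!}\,\|v\|^j\quad\text{whenever }a=\mathcal Mv .$$

If $\mathcal M\zeta$ has an independent $N(0,\sigma^2\mathrm{Id})$ summand, all partial derivatives of order $j$ are at most $\sqrt{j!}\,\sigma^{-j}$ in modulus. Both bounds follow by differentiating the Gaussian density and using $\mathbb E\,\mathrm{He}_j^2=j!$ for the Hermite polynomials.

**Lemma A5 [Comparison of Lévy processes; see [22] for generators].** Let $V_t,V_t'$ be driftless pure-jump Lévy processes whose Lévy measures $\mathcal N,\mathcal N'$ have finite first moments. If $F$ is bounded and smooth with bounded derivatives, then

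$$|\mathbb EF(V_1)-\mathbb EF(V'_1)|\le\sup_x\Big|\int\big(F(x+a)-F(x)\big)\,(\mathcal N-\mathcal N')(da)\Big| .$$

This follows by taking the processes independent and differentiating $t\mapsto\mathbb EF(V_t+V'_{1-t})$.
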